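# The Exact Trade-off Between Spatial and Temporal Abstractions for Goal Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-based goal representations let a Hierarchical Reinforcement Learning (HRL) agent solve a long task while analysing only short pieces of it. Experiments suggest that these representations scale only when the hierarchy also has enough temporal abstraction. The existing theory bounds the suboptimality of an abstraction once it has been found. It does not say when one can be found efficiently, or what an additional level contributes.

In this paper, we answer both questions for deterministic environments accessed through reachability analysis. Suppose that the analysis covers $l$ steps, and that each of $L$ higher levels can represent the time needed to reach its goals up to an error of $r$ steps. For hyperrectangles and other intersection-closed goal spaces, we prove a sharp threshold at the task horizon $H=(1+o(1))\,l^{L+1}/r^{L}$, as $r/l\to0$. Below it, polynomially many analyses produce a reachability-aware abstraction. Above it, every algorithm needs exponentially many in the worst case, even to find one trajectory to the goal. Each level therefore multiplies the tractable horizon by $l/r$. The same law holds for arbitrary finite goal spaces, up to a factor of two per level. We also determine the order of the best achievable suboptimality.

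## 1 Introduction

Goal-conditioned HRL (Dayan & Hinton, 1992) divides a task among agents that act at different time scales, each setting goals for the agent below. What these goals look like matters. GARA (Zadem et al., 2023) uses a *spatial abstraction* in which goals are sets of states, refined by reachability analysis until all the states of one goal can reach the next. STAR (Zadem et al., 2024) adds a *temporal abstraction*, a Tutor placed between the Commander and the Controller, and solves tasks on which GARA fails.

However, the theory of these methods does not explain the improvement. The two theorems of Zadem et al. (2024) bound the suboptimality of a reachability-aware abstraction and state that finitely many refinements produce one. They give no efficiency guarantee for the search, and they apply equally with two levels and with three. The central hypothesis of that work, that temporal abstraction is what makes spatial abstraction scale, has thus remained empirical.

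The difficulty is that a goal space is only approximately right. The states within $t$ steps of the task goal may be close to a simple set, while the states that reach this simple set have no simple description. Refinement can then magnify its own errors.

In this paper, we determine how much of this magnification is unavoidable. Let $H$ be the task horizon, $l$ the horizon of the Controller, $r$ the error of the goal spaces, and $L$ the number of agents above the Controller. The answer depends on the single quantity
$$
\kappa:=\frac rl\left(\frac Hl\right)^{1/L}.
$$
We make three contributions:

1. Refinement algorithms that use polynomially many reachability analyses, for fixed $L$. Up to $O(r/l)$, they work when $\kappa<1$ for intersection-closed goal spaces, and when $\kappa<1/2$ for arbitrary ones. They assume neither Markov abstract states nor a goal space closed under the dynamics (Sections 3 and 4).
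2. A lower bound for all algorithms and every depth. Once $\kappa$ exceeds $1+O(r/l)$, reaching the goal takes exponentially many analyses. For small $\kappa$, a relative suboptimality of order $\kappa$ is achievable and cannot be improved (Section 4).
3. A quantitative account of the Tutor: two levels handle horizons up to $l^2/r$, and three levels up to $l^3/r^2$ (Section 5).

## 2 Related Work

Following the options framework (Sutton et al., 1999), several works bound the value lost by a given abstraction (Nachum et al., 2019; Abel et al., 2020) or by restricting subgoals to nearby states (Zhang et al., 2020). Wen et al. (2020), Robert et al. (2023) and Jonsson et al. (2026) study the statistical benefit of a hierarchical decomposition supplied to the learner. In our setting only the goal spaces are supplied. The useful goals must be found, and the state space is too large to enumerate.

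Refining sets of states on demand goes back at least to Parti-game (Moore & Atkeson, 1995) and is standard in verification. The closest model to ours is the Hoare-query model of Feldman et al. (2020), where an algorithm learns about a system only by asking whether one set can lead to another. They prove that inferring a short inductive invariant can take exponentially many queries. We adopt their black-box view for planning and locate the boundary between polynomial and exponential cost. Sidrane & Tumova (2024) study, heuristically, how the horizon of each analysis affects the accumulated error.

In value-based RL, *realizability* asks a function class to contain the optimal value function, while *completeness* asks it to be closed under Bellman backups. Completeness controls error propagation (Munos & Szepesvári, 2008), and realizability alone is often insufficient (Weisz et al., 2021; Foster et al., 2022). Our assumption is approximate realizability for $L=1$, and it moves towards completeness as $L$ grows.

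Our algorithms use known tools. The first nests the best over-approximations of abstract interpretation (Cousot & Cousot, 1979), computed by the closure algorithm (Helmbold et al., 1990). The second combines version-space voting (Littlestone, 1988) with a sequence of over-approximations like that of IC3 (Bradley, 2011). For $L=1$, our additive loss is quadratic in $H/l$, much like the loss of approximate linear programming (de Farias & Van Roy, 2003). To our knowledge, the dependence on depth and the matching lower bounds are new.

## 3 Spatio-Temporal Abstraction with Reachability Queries

We consider a deterministic environment with a finite state space $\mathcal S$, such as vectors of variables at finite precision. An action is the choice of a successor state. Let $d(s,G)$ be the least number of steps from $s$ to a set $G$, and let
$$
\mathrm{Pre}_t(G):=\{s\in\mathcal S: d(s,G)\le t\},\qquad\text{so that}\qquad \mathrm{Pre}_u(\mathrm{Pre}_t(G))=\mathrm{Pre}_{u+t}(G).
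$$
A task consists of an initial state $s_0$, a goal $g^*\subseteq\mathcal S$, and a bound $H\ge d(s_0,g^*)$. The learner knows $\mathcal S$, the task, the goal spaces and all parameters. It does not know the transitions. Throughout, $L\ge1$ and $1\le r\le l<H$ are integers.

### 3.1 A Hierarchy with $L+1$ Levels

Agent $i\in\{1,\dots,L\}$ receives a goal from a family of sets $\mathcal G_{i-1}$ and issues goals from a family $\mathcal G_i$, where $\mathcal G_0=\{g^*\}$. Below agent $L$ is a Controller, which reaches any set that is at most $l$ steps away. GARA has the shape $L=1$ and STAR the shape $L=2$.

**Definition 1 (Accurate Hierarchy).** The hierarchy is *$r$-accurate* if, for every $1\le i\le L$, every $G\in\mathcal G_{i-1}$ and every $t\ge0$, some $G'\in\mathcal G_i$ satisfies
$$
\mathrm{Pre}_t(G)\subseteq G'\subseteq \mathrm{Pre}_{t+r}(G).
$$

Intuitively, each agent can express "being within $t$ steps of my goal" up to $r$ steps. It is not told which set expresses this. Nothing is assumed about the predecessors of the goals in $\mathcal G_L$.

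**Definition 2 (Reachability-Aware Plan).** A *plan* from $X$ to $G$ is a list $(G_1,t_1),\dots,(G_m,t_m)$ with $t_j\le l$ and $G_m=G$, such that $G_{j-1}\subseteq\mathrm{Pre}_{t_j}(G_j)$ for all $j$, where $G_0=X$. Its *duration* is $\sum_jt_j$.

This is the pairwise reachability property of Zadem et al. (2024), except that goals may overlap and the Controller may arrive early. Following the plan takes every state of $X$ to $G$ within its duration.

### 3.2 Refining Goals via Reachability Analysis

**Definition 3 (Reachability Queries).** For any sets $A,B\subseteq\mathcal S$ and any $t\le l$, the learner may ask:

- $\mathrm{Some}(A,B,t)$, which returns a trajectory of at most $t$ steps from $A$ to $B$, or reports that there is none;
- $\mathrm{All}(A,B,t)$, which confirms $A\subseteq\mathrm{Pre}_t(B)$, or returns a state of $A\setminus\mathrm{Pre}_t(B)$.

These are exact versions of the disjointness and inclusion checks that GARA and STAR run on their forward model. A call to the Controller is a $\mathrm{Some}$ query from a single state. Our algorithms use only $\mathrm{Some}$, and they work whichever witnesses are returned.

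#### 3.2.1 Refinement Computation

We fix the time scales
$$
b:=\lceil (H/l)^{1/L}\rceil\ge2,\qquad k_i:=l\,b^{L-i},\qquad \varepsilon:=\frac{r(b+4)}{l}.
$$
Thus $k_0\ge H$, $k_L=l$, each $\varepsilon k_i$ is an integer, and $\kappa\le\varepsilon\le\kappa+5r/l$.

A goal space is *intersection-closed* if it contains $\mathcal S$ and the intersection of any two of its members. Every set $X$ then has a *hull* $[X]_i$, the smallest member of $\mathcal G_i$ containing it. The *height* of a goal space is the largest number of strict inclusions in a chain of its members. Hyperrectangles over $n$ variables with $q$ values each have height at most $nq$.

For such goal spaces and $\varepsilon<1$, we define two procedures. Both take a goal $G\in\mathcal G_{i-1}$ and a time $t\le k_{i-1}$.

**$\mathrm{Over}_i(G,t)$** over-approximates $\mathrm{Pre}_t(G)$:

1. Write $t$ as a sum of at most $b$ terms, each at most $k_i$, and set $W\leftarrow[G]_i$.
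2. For each term $u$, set $W\leftarrow[\mathrm{Over}_{i+1}(W,u)]_i$.
3. Return $W$.

**$\mathrm{Plan}_i(G,t)$** builds a plan from $\mathrm{Pre}_t(G)$ to $G$, starting from the empty list:

1. While $t>k_i$, append $\mathrm{Plan}_{i+1}(\mathrm{Over}_i(G,t-k_i),\,k_i)$ and set $t\leftarrow t-(1-\varepsilon)k_i$.
2. Append $\mathrm{Plan}_{i+1}([G]_i,t)$, and then $(G,r)$.

At the bottom, $\mathrm{Plan}_{L+1}(G,t)$ is the single pair $(G,t)$, and $\mathrm{Over}_{L+1}(W,u)$ stands for $\mathrm{Pre}_u(W)$. Only the hull $[\mathrm{Pre}_u(W)]_L$ requires queries. To compute it, start from $X=W$. As long as $\mathrm{Some}(\mathcal S\setminus X,W,u)$ returns a trajectory, with first state $x$, replace $X$ by $[X\cup\{x\}]_L$.

## 4 Theoretical Properties of the Refinement

In this section we show that (i) refinement is efficient below a critical value of $\kappa$, and (ii) no algorithm is efficient above it. The proofs are in Appendix A.

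**Lemma 1.** In an $r$-accurate hierarchy of intersection-closed goal spaces, for $G\in\mathcal G_{i-1}$ and $t\le k_{i-1}$,
$$
\mathrm{Pre}_t(G)\subseteq \mathrm{Over}_i(G,t)\subseteq\mathrm{Pre}_{t+\varepsilon k_i}(G).
$$

**Theorem 1 (Efficient Refinement).** Consider an $r$-accurate hierarchy of intersection-closed goal spaces, where $\mathcal G_L$ has height $h$. If $\varepsilon<1$, then $\mathrm{Plan}_1(g^*,H)$ is a reachability-aware plan from $\mathrm{Pre}_H(g^*)$ to $g^*$ of duration at most
$$
(1-\varepsilon)^{-(L+1)}H+Lr .
$$
It is computed with at most $(h+1)\,L\,\big(2b/(1-\varepsilon)\big)^{L+1}$ queries.

Intuitively, agent $i$ gains $k_i$ steps with each goal it issues. It gives back at most $\varepsilon k_i$ of them, because the agent below may stop at the worst state of that goal.

Many goal spaces, such as unions of a bounded number of hyperrectangles, have no hulls. We can replace hulls by votes among the representations that have not been refuted.

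**Theorem 2 (Arbitrary Goal Spaces).** Consider any $r$-accurate hierarchy with $N\ge2$ goals in total. If $\varepsilon<1/2$, a deterministic algorithm finds a trajectory from $s_0$ to $g^*$ of length at most $(1-2\varepsilon)^{-L}H$, using $(H\log N\log|\mathcal S|)^{O(L)}$ queries. For $L=1$, it suffices that $\varepsilon<1$, and the length is at most $H/(1-\varepsilon)$.

Our main result shows that these conditions cannot be removed.

**Theorem 3 (Limit of a Hierarchy).** For all $L,r,l,H$ and $n\ge1$, there are a state space, a task, intersection-closed goal spaces, and a distribution over environments with the following properties.

- In every environment, the hierarchy is $r$-accurate and $d(s_0,g^*)=H$.
- The heights, $\log N$ and $\log|\mathcal S|$ are $O(Ln(H+1)^L)$. Every goal is a hyperrectangle over at most $(H+1)^L(2n+3)^L$ fixed binary features.

With witnesses chosen by a fixed rule, a randomized algorithm making at most $Q$ queries has probability at most
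$$
\frac{5(H+1)^{2L+2}\,Q+1}{2^n}
$$
of returning:

1. any trajectory from $s_0$ to $g^*$, if $\kappa\ge(1+r/l)^3$;
2. such a trajectory of length less than $(1+\kappa/32)H$, if $H\ge16^L\,l$.

The algorithm in Theorem 3 may query arbitrary sets, use unlimited computation, and ignore the hierarchy altogether.

**Corollary 1 (Spatio-Temporal Trade-off).** Fix $L$ and $\delta>0$, let $r/l$ be small enough, and set
$$
H^*:=\frac{l^{L+1}}{r^L}.
$$

1. If $H\le(1-\delta)H^*$, polynomially many queries suffice for intersection-closed goal spaces, and for all goal spaces when $L=1$. If $H\le(1-\delta)2^{-L}H^*$, they suffice for all goal spaces.
2. If $H\ge(1+\delta)H^*$, exponentially many queries are needed in the worst case.
3. If $H\ge16^Ll$ and $\kappa\le1/4$, the best relative suboptimality that polynomially many queries can guarantee is $\Theta(\kappa)$, with constants depending only on $L$.

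The corollary follows from the three theorems, since $\kappa^L=H/H^*$ and $\varepsilon\le\kappa+5r/l$. In its last case $r/l\le\kappa/16$, so $\varepsilon\le21\kappa/16<1/3$.

## 5 Analysis of the Hierarchy

This section addresses three questions: 1) What makes an accurate abstraction hard to find? 2) What does an additional level provide? 3) What does the learner need from its goal representation?

### 5.1 Environment Setup

We describe the environments of Theorem 3. For $L=1$, picture a road with $2^n$ lanes, only one of which is open all the way. Each other lane is a decoy, open along at most $l$ steps. Changing lanes at distance $v$ from the goal sets the agent back by about $rv/l$. Using a decoy first reduces this setback by at most $r$, so the time to the goal remains easy to represent. Beyond $v=l^2/r$, however, the setback exceeds the length of a decoy.

For $L>1$, the time to every intermediate goal must be easy to represent too. We therefore let the agent declare nested intermediate destinations, called *anchors*, and measure the setback from the innermost one.

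**States.** A *position* is a pair $(\tau,v)$ with integer entries
$$
0=\tau_1\le\tau_2\le\dots\le\tau_L\le v\le H.
$$
A state $(\tau,v,y)$ also has a *lane* $y\in\{0,\dots,2^n\}$. Its *price* is
$$
P(\tau,v):=\min\Big\{H,\ v+\Big\lceil \frac rl\,(v-\tau_L)\Big\rceil\Big\}.
$$
The task is $g^*=\{v=0\}$, with $s_0=((0,\dots,0),H,0)$.

**Actions.** There are two kinds.

1. An *advance* lowers $v$ by one and keeps $\tau$ and $y$. It requires that $v>\tau_L$ and that lane $y$ is open at $(\tau,v)$.
2. A *jump of type $i\in\{1,\dots,L\}$* moves to any lane and to any position $(\tau',v')$ such that
$$
v'\ge P(\tau,v)-1,\qquad \tau'=(\tau_1,\dots,\tau_{i-1},\sigma,\dots,\sigma)\ \text{ for some }\sigma\ge\tau_i .
$$
For $i=1$, necessarily $\sigma=0$.

**Lanes.** A *run* is a stretch of $m$ consecutive advances from a position $(\tau,v)$, where $0\le m\le\min\{l,v-\tau_L\}$. The number of runs is $K\le(H+1)^{L+1}$. In the auxiliary environment $M_\emptyset$, lane $0$ is closed everywhere, and each other lane is open exactly along one independent, uniformly random run. The environment $M_z$ is obtained by also opening lane $z$ everywhere. Theorem 3 uses $M_z$ with $z$ uniform in $\{1,\dots,2^n\}$, independently of $M_\emptyset$.

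**Goal spaces.** A set $G$ belongs to $\mathcal G_i$ if
$$
\{P\le\theta\}\ \subseteq\ G\ \subseteq\ \{P\le\theta\}\cup\{v\le\theta,\ y\in Z\} \tag{1}
$$
for some threshold $\theta\in\{-1,\dots,H\}$ and some set $Z$ of at most $i$ lanes. Both $\theta$ and $Z$ may depend on $(\tau_1,\dots,\tau_i)$. These goal spaces do not depend on which lanes are open.

Theorem 3 rests on three lemmas. The representation is accurate, lane $z$ is needed, and queries do not locate it.

**Lemma 2.** The hierarchy defined by (1) is $r$-accurate in every $M_z$.

**Lemma 3.** Let $c=r/(l+r)$, $\beta\in[c,1]$ and $\mu=\beta/c$. If $M_\emptyset$ has a trajectory of length $T$ from $s_0$ to $g^*$, then
$$
H-(1-\beta)T\le\beta(l+1)(\mu+\mu^2+\dots+\mu^L).
$$

**Lemma 4.** One fixed procedure answers all queries correctly in $M_\emptyset$ and in every $M_z$, and reads the environment only by inspecting individual lanes. On $M_\emptyset$, it inspects at most $5K^2Q$ lanes in expectation during $Q$ adaptive queries.

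### 5.2 Comparative Analysis

Corollary 1 gives the following comparison.

| Architecture | Critical horizon | Relative suboptimality |
|---|---|---|
| Commander, Controller | $l^2/r$ | $\Theta(rH/l^2)$ |
| Commander, Tutor, Controller | $l^3/r^2$ | $\Theta(r\sqrt H/l^{3/2})$ |
| $L+1$ levels | $l^{L+1}/r^L$ | $\Theta(\kappa)$ |

The obstacle is finding the abstraction. If $r<l$ and $\mathcal G_1$ is accurate, the sets approximating $\mathrm{Pre}_t(g^*)$ at multiples of $l-r$ already form a plan, whatever the horizon. Finding a plan with two levels requires $l\gtrsim\sqrt{rH}$. Even an error of one step forces the Controller's horizon to grow like $\sqrt H$.

A Tutor with an accurate goal space lowers this requirement to $l\gtrsim(r^2H)^{1/3}$. The gain comes from the Tutor's representation. Theorem 3 with $L=1$ covers algorithms with any number of internal agents, so an additional agent without such a representation cannot help in the worst case.

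With $L=\lceil\log_2(H/l)\rceil$ we have $b=2$, and Theorem 1 is polynomial for every $H$ once $l\ge12r$. Logarithmically many accurate levels thus remove the horizon limit, without a goal space that is closed under the dynamics.

### 5.3 Representation Analysis

Theorem 2 needs no oracle for the relevant variables. Suppose there are $n$ variables with $q$ values each, and that $d(\cdot,g^*)$ varies by at most $r$ on each cell of some unknown partition into $m$ hyperrectangles. Unions of at most $m$ hyperrectangles then form an accurate $\mathcal G_1$, because we can take the cells that meet $\mathrm{Pre}_t(g^*)$. Here $\log N=O(mn\log q)$, so the number of queries is polynomial in the dimension.

Analysing sets of states is essential. Let $s_0$ lead to $2^n$ disjoint corridors of $l$ states, only one of which continues to $g^*$. Then $H=l+1$, and a goal space of size $O(l2^n)$ represents every possible $\mathrm{Pre}_t(g^*)$ exactly. A query from $s_0$ reveals nothing, and a query from another single state tests at most one corridor. A learner restricted to single-state sources therefore needs $\Omega(2^n)$ queries, even with an exact pairwise reachability relation.

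## 6 Conclusion

We have shown that, for refinement by reachability analysis, each accurate level of a hierarchy multiplies the tractable horizon by the ratio between the Controller's horizon and the error of the goal representation. The threshold is sharp for intersection-closed goal spaces at every depth, and for arbitrary goal spaces with two levels. For arbitrary goal spaces in deeper hierarchies, we place the critical $\kappa$ between $1/2$ and $1$.

The results concern an idealized architecture with deterministic dynamics, exact analysis and an optimal Controller, and they do not describe the training of STAR itself. They count queries, and the algorithm of Theorem 2 need not be computationally efficient. The lower bound is worst-case and uses many actions. Natural next steps are to treat learned forward models and to obtain Theorem 2 with queries on hyperrectangles only.

## A Proofs of Theorems

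### A.1 Proof of Lemma 1 and Theorem 1

**Lemma 1.** Hulls only enlarge sets, so the left inclusion follows by induction. For the right inclusion, accuracy gives, for $G\in\mathcal G_{i-1}$,
$$
X\subseteq\mathrm{Pre}_t(G)\ \Longrightarrow\ [X]_i\subseteq\mathrm{Pre}_{t+r}(G). \tag{2}
$$
Set $e_{L+1}=0$ and $e_i=r+b(r+e_{i+1})$. We show $\mathrm{Over}_i(G,t)\subseteq\mathrm{Pre}_{t+e_i}(G)$ by downward induction on $i$.

Initially $W\subseteq\mathrm{Pre}_r(G)$ by (2). Suppose $W\subseteq\mathrm{Pre}_w(G)$ before the term $u$ is processed. Since $W\in\mathcal G_i$, the induction hypothesis gives
$$
\mathrm{Over}_{i+1}(W,u)\subseteq\mathrm{Pre}_{u+e_{i+1}}(W)\subseteq\mathrm{Pre}_{w+u+e_{i+1}}(G).
$$
Taking the hull adds $r$, by (2). There are at most $b$ terms, which proves the claim. Finally, since $b\ge2$,
$$
e_i=r(b+1)\sum_{j=0}^{L-i}b^j\le r\,\frac{b(b+1)}{b-1}\,b^{L-i}\le r(b+4)\,b^{L-i}=\varepsilon k_i .
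$$

**Correctness of the plan.** We show by downward induction that $\mathrm{Plan}_i(G,t)$ is a plan from $\mathrm{Pre}_t(G)$ to $G$. This is clear for $i=L+1$. In an iteration of the loop, Lemma 1 shows that $W=\mathrm{Over}_i(G,t-k_i)$ satisfies
$$
\mathrm{Pre}_t(G)\subseteq\mathrm{Pre}_{k_i}(W),\qquad W\subseteq\mathrm{Pre}_{t-(1-\varepsilon)k_i}(G).
$$
The appended plan therefore leads from $\mathrm{Pre}_t(G)$ into the corresponding set for the new value of $t$. After the loop, we use $\mathrm{Pre}_t(G)\subseteq\mathrm{Pre}_t([G]_i)$ and $[G]_i\subseteq\mathrm{Pre}_r(G)$, with $r\le l$.

**Duration.** Set $\Lambda_{L+1}=1$ and $\Lambda_i=(\Lambda_{i+1}+(L-i)r/k_i)/(1-\varepsilon)$. We claim that $\mathrm{Plan}_i(G,t)$ has duration at most $\Lambda_it+(L+1-i)r$. If its loop runs $J$ times and ends with the value $t_f$, then $t=J(1-\varepsilon)k_i+t_f$. By induction, the duration is at most
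$$
J\big(\Lambda_{i+1}k_i+(L-i)r\big)+\Lambda_{i+1}t_f+(L-i)r+r\le\Lambda_it+(L+1-i)r.
$$
Moreover, $\sum_{j\ge0}jb^{-j}\le2$ and $2r/l\le\varepsilon$, so
$$
\Lambda_1\le(1-\varepsilon)^{-L}(1+2r/l)\le(1-\varepsilon)^{-(L+1)}.
$$

**Queries.** While $[\mathrm{Pre}_u(W)]_L$ is being computed, $X$ stays inside this hull and grows strictly with each returned trajectory. At the end $X$ contains $\mathrm{Pre}_u(W)$, so it equals the hull. This takes at most $h+1$ queries.

A call to $\mathrm{Over}_i$ computes at most $b^{L+1-i}$ such hulls. Put $B=2b/(1-\varepsilon)$. A call to $\mathrm{Plan}_i$ makes $J\le b/(1-\varepsilon)$ calls to $\mathrm{Over}_i$ and $J+1\le B$ calls to $\mathrm{Plan}_{i+1}$. The total number of such hulls is at most $\sum_{i=1}^LB^ib^{L+1-i}\le LB^{L+1}$. ∎

### A.2 Proof of Theorem 2

Replace $\mathcal G_i$ by $\mathcal G_0\cup\dots\cup\mathcal G_i$. This preserves accuracy and makes the goal spaces nested.

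We construct a procedure $\mathrm{Solve}_i(G,x,t)$ for $G\in\mathcal G_{i-1}$ and $t\le\min\{k_{i-1},H\}$. It either returns a trajectory from $x$ to $G$ of length at most $(1-2\varepsilon)^{-(L+1-i)}t$, or rejects. It rejects only if $x\notin\mathrm{Pre}_t(G)$. The theorem then follows from $\mathrm{Solve}_1(g^*,s_0,H)$.

The base case $\mathrm{Solve}_{L+1}$ is the query $\mathrm{Some}(\{x\},G,t)$. Now let $i\le L$.

A *candidate* is a sequence $(C_0,\dots,C_t)$ of goals of $\mathcal G_i$ with $G\subseteq C_0$. By accuracy, some candidate is *correct*, meaning that $\mathrm{Pre}_u(G)\subseteq C_u\subseteq\mathrm{Pre}_{u+r}(G)$ for all $u$. We maintain a set $\mathcal V$ of candidates, initially all of them. Put
$$
\eta=\frac1{t+2},\qquad \varphi(w)=w+r\lceil w/l\rceil .
$$
Let $W_u$ be the set of states that lie in $C_u$ for at least a fraction $1-(u+1)\eta$ of $\mathcal V$. This fraction is at least $\eta$ for $u\le t$.

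The procedure works in rounds of three steps. Whenever it deletes candidates, it starts a new round.

**Step 1: check the votes.** For all $u\ge0$ and $1\le w\le l$ with $u':=u+w+r\le t$, ask $\mathrm{Some}(\mathcal S\setminus W_{u'},W_u,w)$. If a trajectory from $x_1$ to $x_2$ is returned, delete the candidates with $x_2\in C_u$ and $x_1\notin C_{u'}$. The two voting thresholds show that these form more than a fraction $(u'-u)\eta\ge\eta$ of $\mathcal V$. A correct candidate survives, because for it $x_2\in C_u$ implies $x_1\in\mathrm{Pre}_{u'}(G)\subseteq C_{u'}$.

Suppose no trajectory is returned. Starting from $G\subseteq W_0$ and cutting $w$ into $\lceil w/l\rceil$ pieces, we obtain
$$
\mathrm{Pre}_w(G)\subseteq W_{\varphi(w)}\qquad\text{whenever }\varphi(w)\le t. \tag{3}
$$

**Step 2: cover the votes by goals.** Call a candidate *admissible* if $C_u\subseteq W_{\varphi(u+r)}$ whenever $\varphi(u+r)\le t$. By (3), correct candidates are admissible. If more than a fraction $\eta/2$ of $\mathcal V$ is inadmissible, delete those candidates.

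Otherwise, each state of $W_u$ lies in $C_u$ for admissible candidates that form at least a fraction $\eta/2$ of $\mathcal V$. Greedy selection then covers $W_u$ by at most $1+(2/\eta)\ln|\mathcal S|$ sets $C_u$ of admissible candidates.

**Step 3: walk.** Start from $(x',t')=(x,t)$. While $t'>k_i$, put
$$
u=\varphi(t'-k_i),\qquad t''=\varphi(u+r)+r.
$$
Write $a=r/l$. We have $\varphi(w)\le(1+a)w+r$, $\;t'-k_i\le(b-1)k_i$, $\;r\le ak_i$ and $a(b+1)<1$. Hence
$$
t''\le(1+a)^2(t'-k_i)+(4+2a)r\le t'-k_i+a(2+a)(b+1)k_i\le t'-(1-2\varepsilon)k_i. \tag{4}
$$
In particular, all indices used are at most $t$.

Call $\mathrm{Solve}_{i+1}(C,x',k_i)$ for each set $C$ in the cover of $W_u$. If some call succeeds, move $x'$ to the end of its trajectory and set $t'\leftarrow t''$. By admissibility, the new pair satisfies $x'\in W_{t'-r}$.

Once $t'\le k_i$, call $\mathrm{Solve}_{i+1}(G,x',t')$. If it succeeds, return the concatenated trajectory. By (4), the time arguments of the concatenated calls sum to at most $t/(1-2\varepsilon)$, which gives the required length.

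If the walk is stuck, then $x'\notin\mathrm{Pre}_{t'}(G)$. This is immediate for the last call. Inside the loop, $x'$ is more than $k_i$ steps from every set of the cover, while (3) gives $\mathrm{Pre}_{t'}(G)\subseteq\mathrm{Pre}_{k_i}(W_u)$. There are two cases:

- If the walk is stuck at its initial pair $(x,t)$, reject.
- Otherwise, delete the candidates with $x'\in C_{t'-r}$. They form at least a fraction $\eta$ of $\mathcal V$, and none of them is correct.

**Cost.** Each deletion removes at least a fraction $\eta/2$ of $\mathcal V$. This set starts with at most $N^{t+1}$ members and never becomes empty, so there are $O(H^2\log N)$ rounds. A round makes $O(H^2)$ queries and $O(H^2\log|\mathcal S|)$ recursive calls. The recursion has depth $L$, which gives the stated bound.

**The case $L=1$.** The base case accepts any target set, so we omit Step 2 and aim directly at $W_u$. We may then take
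$$
t''=u+r=t'-l+r\lceil t'/l\rceil\le t'-(1-\varepsilon)l.
$$
The rest of the argument is unchanged. ∎

### A.3 Proof of Lemma 2

We use three facts that follow from the definitions.

- **(P1)** $P\ge v$, with equality when $v=\tau_L$.
- **(P2)** A run of $m\le l$ advances lowers $P$ by at most $m+\lceil rm/l\rceil\le m+r$.
- **(P3)** Every action lowers $v$ by at most one.

Fix $0\le i<L$ and a set $G$ of the form (1). For $i=0$ we take $G=g^*$, which has this form with $\theta=0$ and $Z=\emptyset$. Write $\rho=(\tau_1,\dots,\tau_i)$ and call it the *prefix*.

**A proxy for the distance.** For $0\le p\le H$, set $E(\rho,p)=0$ if $p\le\theta(\rho)$. Otherwise, set $E(\rho,p)=1+\min d(x',G)$. The minimum is over the destinations $x'$ that the jump rule allows from prefix $\rho$ and price $p$ with a type at most $i$. An empty minimum is infinite.

These destinations depend only on $\rho$ and $p$, and they become fewer as $p$ grows. So $E$ is nondecreasing in $p$. Also, every state with prefix $\rho$ and price $p$ is within $E(\rho,p)$ steps of $G$.

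For $\tau_{i+1}\le p\le H$, define
$$
D(p):=\min_{\tau_{i+1}\le q\le p}\big\{p-q+E(\rho,q)\big\}.
$$
This function depends on $\tau$ only through $(\tau_1,\dots,\tau_{i+1})$. We have $D(p+1)=\min\{D(p)+1,E(\rho,p+1)\}$ and $E(\rho,p+1)\ge E(\rho,p)\ge D(p)$. Therefore
$$
D(p)\le D(p+1)\le D(p)+1. \tag{5}
$$
We claim that every state $x=(\tau,v,y)$ satisfies
$$
D(v)\le d(x,G)\le D(P(x)), \tag{6}
$$
$$
D(P(x))\le d(x,G)+r\qquad\text{if } y\notin Z(\rho)\cup\{z\}. \tag{7}
$$

**Upper bound in (6).** Take $\tau_{i+1}\le q\le P(x)$ with $E(\rho,q)$ finite. For $i=0$ this forces $q=0$. If $q=P(x)$, then $d(x,G)\le E(\rho,q)$.

If $q<P(x)$, make a jump of type $i+1$ with $\sigma=q$ and $v'=P(x)-1$ onto lane $z$, and advance until $v=q$. This takes $P(x)-q$ steps. By (P1), it ends at a state with prefix $\rho$ and price $q$. Hence $d(x,G)\le P(x)-q+E(\rho,q)$.

**Lower bound in (6).** We may assume that $d(x,G)=T$ is finite. Take a shortest trajectory $x=x_0,\dots,x_T\in G$, and assign a type to each of its jumps. Let $j$ be the first index at which the trajectory either ends or is about to make a jump of type at most $i$.

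Up to $x_j$, the prefix stays $\rho$ and the anchor $\tau_{i+1}$ does not decrease. So $v(x_j)$ and $P(x_j)$ lie in the domain of $D$.

If $j<T$, then $T-j\ge E(\rho,P(x_j))$. If $j=T$, then (1) and (P1) give $v(x_j)\le\theta(\rho)$. In both cases,
$$
T-j\ge E(\rho,v(x_j))\ge D(v(x_j)). \tag{8}
$$
By (P3), $v\le v(x_j)+j$. Now (5) and (8) give $D(v)\le T$.

**Proof of (7).** Let $m\le j$ be maximal such that the first $m$ actions are advances. Since $y\ne z$, we have $m\le l$. By (P2), $P(x)\le P(x_m)+m+r$.

- If $m<j$, the next action is a jump, so $v(x_{m+1})\ge P(x_m)-1$. By (P3), $P(x)\le v(x_j)+j+r$. Then (5) and (8) give (7).
- If $m=j$, then $x_j$ is on lane $y\notin Z(\rho)$. If $j=T$, (1) therefore forces $P(x_j)\le\theta(\rho)$. So $T-j\ge E(\rho,P(x_j))\ge D(P(x_j))$ whether or not $j=T$, and (5) gives (7).

**The approximating goal.** Fix $t\ge0$. Let $\theta'(\tau_1,\dots,\tau_{i+1})$ be the largest $p$ with $D(p)\le t+r$, or $-1$ if there is none. Put
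$$
Z'=Z\cup\{z\},\qquad G'=\{P\le\theta'\}\cup\mathrm{Pre}_t(G).
$$
By (5) and (6), $\mathrm{Pre}_t(G)\subseteq G'\subseteq\mathrm{Pre}_{t+r}(G)$. A state of $\mathrm{Pre}_t(G)$ has $v\le\theta'$ by (6). If its lane is outside $Z'$, it also has $P\le\theta'$ by (7). So $G'$ has the form (1) with $\theta'$ and $Z'$, and $G'\in\mathcal G_{i+1}$. ∎

### A.4 Proof of Lemma 3

Lane $0$ is closed, so the trajectory splits into *legs*, each consisting of a jump followed by $m\le l$ advances. Assign to each leg a type of its jump. For a leg, write:

- $p^-$ and $p^+$ for the prices before and after it;
- $\sigma$ for the anchor chosen by its jump;
- $w$ for its final value of $v$.

The jump rule gives $p^--w\le m+1\le l+1$.

The first leg has $p^-=H$. We keep only the legs from the last one with $p^-=H$ onwards. For these, $p^+<H$, so $p^+\ge w+(r/l)(w-\sigma)$. This rearranges to
$$
p^+-w\ge c\,(p^+-\sigma).
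$$

Define the *gain* of a leg as $\gamma=p^--p^+-(1-\beta)(m+1)$. Since $m+1\ge p^--w$, we have $\gamma\le\beta(p^--w)-(p^+-w)$. Using $p^+\ge w$ and $\beta\le1$, we obtain two bounds:
$$
\gamma\le\beta(p^--p^+), \tag{9}
$$
$$
\gamma\le\beta(l+1)-c\,(p^+-\sigma). \tag{10}
$$

Set $\Gamma_{L+1}=0$ and $\Gamma_i=\mu\big(\Gamma_{i+1}+\beta(l+1)\big)$. We claim that any block of consecutive legs, all of type at least $i$, has total gain at most $\Gamma_i$. For $i=L+1$ the block is empty.

For $i\le L$, cut the block just before each leg of type $i$. The initial piece, possibly empty, has only types above $i$ and gains at most $\Gamma_{i+1}$. If no later piece has positive gain, the claim holds.

Otherwise, take the first later piece with positive gain, and let $\sigma$ and $p^+$ refer to its first leg. Its remaining legs gain at most $\Gamma_{i+1}$, so (10) gives
$$
c\,(p^+-\sigma)<\beta(l+1)+\Gamma_{i+1}. \tag{11}
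$$
From this leg until the end of the block we have $\tau_i\ge\sigma$, since all types are at least $i$. The final price of the block is therefore at least $\sigma$. By (9), all the legs of the block after this one gain at most $\beta(p^+-\sigma)$ together.

The pieces between the initial piece and the chosen one contribute at most zero. By (10) and (11), the whole block gains at most
$$
\Gamma_{i+1}+\beta(l+1)+(\beta-c)(p^+-\sigma)\le\frac\beta c\big(\Gamma_{i+1}+\beta(l+1)\big)=\Gamma_i .
$$
This proves the claim.

The legs we kept take the price from $H$ to $0$ in at most $T$ steps. Their total gain is thus at least $H-(1-\beta)T$, and at most $\Gamma_1=\beta(l+1)(\mu+\dots+\mu^L)$. ∎

### A.5 Proof of Lemma 4 and Theorem 3

**Lemma 4.** A *test* specifies a run and a set of lanes. It asks for a lane of the set on which the run is open, or for one on which it is blocked. We first answer each query with at most $5K$ tests.

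A trajectory of at most $l$ steps is a sequence of runs separated by jumps. The jump rule is known and does not depend on lanes, so the lanes of different runs can be chosen independently. For a query on $(A,B,t)$ and for each run, test whether the run is open:

1. on some lane;
2. on a lane where it starts in $A$;
3. on a lane where it ends in $B$;
4. on a lane where it both starts in $A$ and ends in $B$.

These $4K$ tests decide $\mathrm{Some}(A,B,t)$. A witness is obtained by taking the first feasible sequence of runs in a fixed order, on the lanes returned by the tests.

For $\mathrm{All}(A,B,t)$, tests 1 and 3 determine, for each position and each $u\le t$, whether $B$ can be reached in at most $u$ steps starting with a jump. For each $x\in A$, we can therefore compute the least $m\le\min\{t,v-\tau_L\}$ such that, after $m$ advances, the agent would be in $B$ or could finish within $t-m$ steps starting with a jump.

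Then $x\in\mathrm{Pre}_t(B)$ exactly when this $m$ exists and the corresponding run is open on the lane of $x$. Indeed, a longer open run from $x$ would contain this one. Grouping the states of $A$ by their run, $K$ further tests find a counterexample if there is one.

Tests on empty runs need no inspection, and lane $0$ is known. We answer any other test by inspecting its lanes in increasing order until one qualifies. In $M_\emptyset$, given everything seen so far, the run of an uninspected lane is still uniform. It equals the tested run with probability $1/K$, and it is empty with probability at least $1/K$. So each newly inspected lane ends the test with probability at least $1/K$, and a test inspects at most $K$ new lanes in expectation. Summing over at most $5KQ$ tests proves the lemma. ∎

**Theorem 3: the goal spaces.** The set $\mathcal S$ has the form (1) with $\theta=H$. The intersection of two sets of the form (1) has this form too: at each prefix, keep the smaller threshold and its set $Z$. So the goal spaces are intersection-closed, and they are accurate by Lemma 2.

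Jumping onto lane $z$ at $v=H-1$ and advancing reaches $g^*$ from $s_0$ in $H$ steps. This is optimal by (P3).

There are at most $(H+1)^L$ positions. At each one, a goal contains either all lanes or at most $L$ lanes. Hence the height is at most $(L+1)(H+1)^L$, and $\log N$ and $\log|\mathcal S|$ are $O(Ln(H+1)^L)$.

Write lanes with $n+1$ bits. For each position and each assignment of at most $L$ of these bits, take the binary feature "the state has this position and its lane agrees with this assignment". There are at most $(H+1)^L(2n+3)^L$ such features. A lane outside a set of at most $L$ lanes is separated from that set by at most $L$ bits. So every goal is obtained by requiring some of the features to be zero, and is a hyperrectangle.

**Theorem 3: no acceptable trajectory exists in $M_\emptyset$.** For part 1, apply Lemma 3 with $\beta=1$, so that $\mu=1+l/r$. A trajectory to $g^*$ would imply
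$$
H<(l+1)\,\frac{\mu^{L+1}}{\mu-1}\le l\,(l/r)^L\,(1+r/l)^{L+2}.
$$
This says $\kappa^L<(1+r/l)^{L+2}\le(1+r/l)^{3L}$, contrary to the hypothesis.

For part 2, we may assume $\kappa\le8$, since otherwise part 1 applies. Take $\mu=(H/l)^{1/L}/8\ge2$ and $\beta=c\mu$. Since $r/(2l)\le c<r/l$, we have $\kappa/16\le\beta<1$. The right side of Lemma 3 is at most
$$
4\beta l\mu^L=4\beta H/8^L\le\beta H/2.
$$
Every trajectory from $s_0$ to $g^*$ in $M_\emptyset$ therefore has length
$$
T\ge\frac{1-\beta/2}{1-\beta}\,H\ge(1+\beta/2)H\ge(1+\kappa/32)H .
$$

**Theorem 3: coupling.** Answer the queries by the procedure of Lemma 4, and run the algorithm on $M_\emptyset$ and on $M_z$ with the same random bits. The lane $z$ is independent of the execution on $M_\emptyset$, so that execution inspects it with probability at most $5K^2Q/2^n$. If it does not, the two executions return the same sequence of states.

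For this sequence to be an acceptable answer in $M_z$, it must contain a step that is illegal in $M_\emptyset$, by the previous argument. The first such step is legal in $M_z$ only if it is an advance on lane $z$. This holds for at most one value of $z$, and hence with probability at most $2^{-n}$.

The success probability is thus at most $(5K^2Q+1)/2^n$, and $K\le(H+1)^{L+1}$. ∎
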